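# A Sharp L¹ Lower Bound for Bivariate k-Nearest Neighbor Density Estimates

Claude

*Autonomous unpublished manuscript*

The expected $L^1$ error of a k-nearest neighbor density estimate in the plane is bounded from below with no assumption on the density. The weight function is taken to be radial, nonnegative, Lipschitz, positive at the origin and zero outside the unit disc. Even with the best nonrandom k, the error is then at least $(2\pi^{-1/3}+o(1))(\log n/n)^{1/3}$. The constant is attained by the Epanechnikov weight and the density $\pi^{-1}(1+|x|^2)^{-2}$. Larger constants, also sharp, are obtained for lighter polynomial tails. These estimates therefore never reach the rate $n^{-1/3}$ that kernel estimates attain for smooth densities with light tails.

*AMS subject classifications:* Primary 62G07; Secondary 62G20, 31A05.

*Key words and phrases:* Nearest neighbor estimate, $L^1$ error, distribution-free lower bound, tail bias, Dirichlet integral, restricted mean value property.

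## 1. Introduction

Suppose that $X_1,\dots,X_n$ is an independent sample from a distribution P on $\mathbb R^2$ with an *arbitrary density* f. Write $R_n(x)$ for the kth smallest of the distances $|x-X_j|$. We study the estimate

$$f_n(x)=\frac1{nR_n(x)^2}\sum_{j=1}^n w\Big(\frac{x-X_j}{R_n(x)}\Big)$$

through its risk

$$J(n,k)=E\int|f_n(x)-f(x)|\,dx .$$

The integer k is nonrandom, but may be chosen with full knowledge of f. The weight function is subject to the condition

(W) *w is radial, nonnegative and Lipschitz, $w(0)>0$, $w(u)=0$ for $|u|\ge1$, and $\int w=1$.*

The estimate with uniform weight is due to Loftsgaarden and Quesenberry [8]. Mack and Rosenblatt [9] found the pointwise bias and variance for general weights. They showed that the best pointwise mean square error agrees to first order with that of a kernel estimate, and they gave examples in which the leading bias term is large in the tail. Integrated errors were studied under regularity assumptions by Rosenblatt [12], Hall [4], and Terrell and Scott [13]. Zhao and Lai [14] treat the $L^1$ error of a truncated estimate with uniform weight. In the plane, under derivative and tail conditions, they obtain the upper bound $O(n^{-1/3}\log^2n)$ and a minimax lower bound of order $n^{-1/3}$. These results leave open whether the tail bias can be avoided by a favorable density. For kernel estimates on the line, Devroye and Penrod [2] proved an $L^1$ lower bound valid for every density. Our purpose is to prove a bound of that kind for bivariate nearest neighbor estimates, with the exact rate and constant. We know of no earlier bound valid for all bivariate densities that exceeds the kernel rate.

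Put

$$\sigma^2=\int u_1^2w(u)\,du,\qquad V=\int w^2(u)\,du,\qquad \gamma_\alpha=\frac{(\alpha+2)^2}{\alpha}.$$

The first theorem is the lower bound.

**THEOREM 1.** *Let w satisfy (W). For every density f on $\mathbb R^2$,*

$$\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/3}\min_{1\le k\le n}J(n,k)\ \ge\ (36\,\sigma^2V)^{1/3}\ \ge\ \frac2{\pi^{1/3}} .\tag{1}$$

*If in addition $P(|X_1|>r)=O(r^{-\alpha})$ as $r\to\infty$ for some $\alpha>2$, the lower limit is at least $(\tfrac92\gamma_\alpha\sigma^2V)^{1/3}$.*

Notice that $\frac92\gamma_2=36$ and that $\gamma_\alpha$ increases for $\alpha\ge2$. The second theorem shows that none of the constants can be improved.

**THEOREM 2.** *Let w satisfy (W), let $\alpha\ge2$, and let*

$$f(x)=\frac\alpha{2\pi}(1+|x|^2)^{-(\alpha+2)/2}.\tag{2}$$

*If $k\to\infty$ and $k/n\to0$, then*

$$J(n,k)=(1+o(1))\Big\{\Big(\frac{2V}k\Big)^{1/2}+\gamma_\alpha\sigma^2\,\frac kn\log\frac nk\Big\}.\tag{3}$$

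*Consequently $(n/\log n)^{1/3}\min_kJ(n,k)\to(\tfrac92\gamma_\alpha\sigma^2V)^{1/3}$. For $\alpha=2$ and $w(u)=\frac2\pi(1-|u|^2)_+$ the limit is $2\pi^{-1/3}$, and it is attained with $k\sim\frac32\pi^{-1/3}(n/\log n)^{2/3}$.*

The logarithm is suggested by Theorem 2 of [9]. In the plane the leading bias term found there is $(\sigma^2k/2\pi n)\,\Delta f/f$. A formal integration by parts turns $\int\Delta f/f$ into $\int|\nabla\log f|^2$, which diverges for every smooth positive density on $\mathbb R^2$.

This is only motivation. The expansion needs smoothness, and even for smooth f it is not uniform in the tail. We replace it by an exact identity, and use a Liouville theorem to control the set on which f is far from locally constant. Kernel estimates and the role of (W) are discussed in §4.

## 2. Preliminary Remarks

Let $B(x,r)$ be the open disc with center x and radius r, let $B_r=B(0,r)$, and let $w_r(z)=r^{-2}w(z/r)$. The $L^1$ norm is written $\|\cdot\|$. Unless otherwise stated, C is a constant that depends only on w and may change from line to line.

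For $0<t<1$ define

$$r_t(x)=\inf\{r:P(B(x,r))\ge t\}.$$

This function is positive and 1-Lipschitz in x, and $P(B(x,r_t(x)))=t$. Set

$$a_t(x)=\frac t{\pi r_t(x)^2},\qquad g_t(x)=(w_{r_t(x)}*f)(x),\qquad b_t=g_t-f .$$

Thus $g_t$ is the population version of the estimate, and $b_t$ is its error.

We use the conditioning argument of [9, §2]. For fixed x, the variable $T=P(B(x,R_n(x)))$ has the Beta$(k,n-k+1)$ distribution, and $R_n(x)=r_T(x)$ almost surely. Given $T=t$, the $k-1$ observations inside the disc, taken in random order, are independent with density $f/t$ on that disc. The other observations receive weight zero. Put $c_T=(k-1)/(nT)$. For $k\ge2$ we have $E(f_n(x)\mid T)=c_Tg_T(x)$, and for $k\ge3$

$$\operatorname{Var}(f_n(x)\mid T)\le\frac Ckc_T^2\,a_T(x)g_T(x),\qquad Ec_T=1,\qquad \operatorname{Var}c_T\le\frac1{k-2}.\tag{4}$$

We split the error as

$$f_n(x)-f(x)=c_Tb_T(x)+Y_n(x),\qquad Y_n(x)=\{f_n(x)-c_Tg_T(x)\}+(c_T-1)f(x).\tag{5}$$

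The distribution of T does not depend on x. Jensen's inequality and Fubini's theorem therefore give, for every Borel set A and $k\ge3$,

$$E\int_A|f_n-f|\ \ge\ \frac{k-1}n\,E\Big\{\frac1T\int_A|b_T|\Big\}-\frac{P(A)}{(k-2)^{1/2}},\tag{6}$$

where T on the right is a single Beta$(k,n-k+1)$ variable.

We also need Bourgain's theorem [1] that the circular maximal operator is bounded on $L^q(\mathbb R^2)$ for $q>2$. It implies that, for a bounded Borel function h and almost every x, the mean of h over the circle of radius r about x tends to $h(x)$ as $r\to0$.

## 3. Proofs of the Theorems

Throughout this section w satisfies (W). We take $\gamma=8$ for a general density, and $\gamma=\gamma_\alpha$ when the tail condition of Theorem 1 holds. The two terms in (5) are handled by the following propositions. The first is a version, for arbitrary densities, of the asymptotic normality studied in [10]. The second is the main step.

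**PROPOSITION 1.** *Let $k\to\infty$ and $k/n\to0$. For almost every x with $f(x)>0$, the variable $k^{1/2}Y_n(x)$ converges in law to $N(0,\pi Vf(x)^2)$, and $k^{1/2}\{c_Tb_T(x)-b_{k/n}(x)\}\to0$ in probability.*

**PROPOSITION 2.** (i) *There is a $\delta_0>0$, depending only on w, such that $\|b_t\|\ge\delta_0t$ for $0<t<1$.*

(ii) *For each $\varepsilon>0$ there is a Borel set A, independent of t, with $P(A)\le\varepsilon$ and*

$$\liminf_{t\to0}\frac{\int_A|b_t|+\varepsilon\|b_t\|}{t\log(1/t)}\ \ge\ \gamma\sigma^2-\varepsilon .$$

*Proof of Theorem 1.* Suppose first that $k\to\infty$ and $k/n\to0$. Adding a constant to a centered normal variable cannot decrease its mean absolute value. Apply Proposition 1 along subsequences on which $k^{1/2}b_{k/n}(x)$ converges in $[-\infty,\infty]$. This gives

$$\liminf k^{1/2}E|f_n(x)-f(x)|\ge(2V)^{1/2}f(x)\quad\text{a.e.}$$

Take A from Proposition 2(ii). Write $(1+\varepsilon)J(n,k)$ as the sum of the risk on $A^c$, the risk on A, and $\varepsilon$ times the risk on $\mathbb R^2$. Use Fatou's lemma for the first term and (6) for the other two. Since $nT/k\to1$ in probability,

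$$(1+\varepsilon)J(n,k)\ge\frac{(1-\varepsilon)(2V)^{1/2}-2\varepsilon-o(1)}{k^{1/2}}+(\gamma\sigma^2-\varepsilon-o(1))\frac kn\log\frac nk .$$

As $\varepsilon$ is arbitrary,

$$J(n,k)\ge(1-o(1))\Big\{\Big(\frac{2V}k\Big)^{1/2}+\gamma\sigma^2\frac kn\log\frac nk\Big\}.\tag{7}$$

Now let $k=k(n)$ minimize the risk. We need only consider subsequences on which $J(n,k)=O((\log n/n)^{1/3})$.

Along such a subsequence $k\to\infty$. Indeed, $f_n=0$ when $k=1$. For fixed $k\ge2$, $c_T$ has a nondegenerate limit law, while $g_T(x)\to f(x)$ in probability at each Lebesgue point with $f(x)>0$. Jensen's inequality and Fatou's lemma then show that $\liminf J(n,k)>0$.

Next, (6) and Proposition 2(i) force $k/n\to0$. So (7) applies, and it implies $\log(n/k)\ge(\frac13-o(1))\log n$. Since

$$\min_{s>0}\Big\{\Big(\frac{2V}s\Big)^{1/2}+\frac{\gamma\sigma^2s\log n}{3n}\Big\}=\Big(\frac92\gamma\sigma^2V\,\frac{\log n}n\Big)^{1/3},\tag{8}$$

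the bounds in terms of $\sigma^2V$ follow.

The last inequality in (1) is the familiar optimality of the parabolic weight $w_0(u)=\frac2\pi(1-|u|^2)_+$ (cf. [3]), for which $\sigma^2=1/6$ and $V=4/(3\pi)$. The product $\sigma^2V$ is invariant under dilation, so dilate w to have $\sigma^2=1/6$. Then

$$\int(w-w_0)w_0\ge\frac2\pi\int(w-w_0)(1-|u|^2)\,du=0 .$$

Hence $\int w^2\ge\int w_0^2$, and $36\sigma^2V\ge8/\pi$. ∎

*Proof of Proposition 1.* Let x be a Lebesgue point with $f(x)>0$ at which the circular means of $\min(f,1)$ converge to $\min(f(x),1)$. As $t\to0$ we have $\pi r_t(x)^2f(x)\sim t$.

Given $T=t$, the ratio $f_n(x)/c_t$ is an average of $k-1$ independent, identically distributed variables. As $t\to0$ these stay bounded, their mean $g_t(x)$ tends to $f(x)$, and their second moment tends to $\pi Vf(x)^2$. Thus the conditional law of $k^{1/2}\{f_n(x)-c_Tg_T(x)\}$ given T converges in probability to $N(0,(\pi V-1)f(x)^2)$. Also $k^{1/2}(c_T-1)$ is a function of T and converges in law to $N(0,1)$. The first assertion follows.

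Since $b_T(x)\to0$ in probability, it remains to prove that

$$g_T(x)-g_{k/n}(x)=o_P(k^{-1/2}).$$

For $r\le r'\le2r$, the function $w_r-w_{r'}$ has integral zero, vanishes outside $B_{2r}$, and is bounded by $C(r'-r)r^{-3}$. At a Lebesgue point, therefore,

$$|((w_r-w_{r'})*f)(x)|=o(1)\,(r'-r)/r\qquad(r\to0).$$

By the choice of x, the derivative of $P(B(x,r))$ is at least $\pi r\min(f(x),1)$ for almost all small r. As $nT/k=1+O_P(k^{-1/2})$, we get $r_T(x)/r_{k/n}(x)=1+O_P(k^{-1/2})$. This completes the proof. ∎

Three lemmas prepare for Proposition 2. In them t is fixed, and we write $R,a,g,b$ for $r_t,a_t,g_t,b_t$. Put

$$Kh(x)=(w_{R(x)}*h)(x),$$

so that $g=Kf$. To *normalize at x* means to translate and dilate the plane, and multiply f by a constant, so that $x=0$, $R(0)=1$, $a(0)=1$ and $t=\pi$. The total mass of f plays no part in the lemmas, and their assertions are invariant under these operations.

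Call a point x *$\tau$-flat* if

$$\int_{B(x,R(x)/\tau)}|f(y)-a(x)|\,dy\le\tau t .$$

The first lemma says that a small local error forces flatness. Its proof combines a standard blow-up argument with a Liouville theorem of the kind proved for disc averages by Hansen and Nadirashvili [6] and Hansen [5].

**LEMMA 1.** *For each $\tau\in(0,1)$ there is a $\delta>0$, depending only on $\tau$ and w, such that x is $\tau$-flat whenever*

$$\int_{B(x,R(x)/\delta)}|b|\le\delta t .\tag{9}$$

*Proof.* We may assume $\pi\tau\sup w\le\frac12$. Then $g\ge a/2$ at each flat point.

If the lemma fails, then for each j there are a density, a value of t, and a nonflat point x with

$$\int_{B(x,2jR(x))}|b|\le t/j .$$

If $B(x,jR(x))$ contains a nonflat point $x'$ with $R(x')\le R(x)/2$, replace x by $x'$. The displayed inequality persists, because $B(x',2jR(x'))\subset B(x,2jR(x))$. The replacements must stop, since R is bounded away from zero on the original disc.

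Normalize at the final point, and call the resulting functions $f_j,R_j,g_j$. The origin is not flat, every point of $B_j$ with $R_j\le\frac12$ is flat, and $\int_{B_j}|g_j-f_j|\to0$.

Along a subsequence, $R_j$ converges locally uniformly to a 1-Lipschitz function $R\ge0$ with $R(0)=1$. Let $O=\{R>0\}$. Each disc $B(x,R_j(x))$ has mass $\pi$ and w is Lipschitz, so the $g_j$ are uniformly bounded and equicontinuous on compact subsets of O. Along a further subsequence, $g_j\to g$ locally uniformly in O, and hence $f_j\to g$ in $L^1_{\rm loc}(O)$.

For $x\in O$ the open disc $B(x,R(x))$ lies in O. If $s<R(x)$, then for large j the region $|y-x|>s$ contributes at most $C(R_j(x)-s)R_j(x)^{-3}$ to $g_j(x)$. Let $j\to\infty$ and then $s\uparrow R(x)$. We obtain

$$Kg=g\quad\text{on }O,$$

where K is formed with the limiting R. Moreover $g\ge1/(2R^2)$ wherever $0<R<\frac12$. Setting $g=\infty$ off O thus makes g a continuous map of $\mathbb R^2$ into $[0,\infty]$.

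We show that g is constant. Let $\psi(x)=\log\max(|x|,1)$ and $\phi=\psi^{1/2}$. We claim that for some $r_0$

$$K\phi(x)\le\phi(x)\qquad(x\in O,\ |x|>r_0).\tag{10}$$

If $R(x)\le|x|-1$, then $\psi$ is harmonic in $B(x,R(x))$, and Jensen's inequality gives (10).

Otherwise $|R(x)-|x||\le1$. Comparison with the radius $|x|-1$ gives $K\psi(x)\le\psi(x)+C|x|^{-1}\log|x|$. Let u have density w. As $|x|\to\infty$, the variable $\psi(x-R(x)u)-\log|x|$ converges in law to $\log|(1,0)-u|$, which is nondegenerate. Since $\psi\le\log(2|x|+1)$ on the disc, the variance of $\phi(x-R(x)u)$ is at least $1/(C\log|x|)$ for large $|x|$. Now $(K\phi)^2$ equals $K\psi$ minus this variance, and (10) follows.

For $\varepsilon>0$, the function $g+\varepsilon\phi$ attains its minimum on a compact subset of O. Take a minimizer x of largest norm. If $|x|>r_0$, then (10) and $w(0)>0$ make $g+\varepsilon\phi$ constant near x, which is impossible. Letting $\varepsilon\to0$, we find that everywhere

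$$g\ge m:=\min_{|x|\le r_0}g(x).$$

The set $\{g=m\}$ is nonempty and closed. It is also open, because $Kg=g$ and $w(0)>0$. Hence $g\equiv m$ and $O=\mathbb R^2$.

Since $\int_{B_1}f_j=\pi$, we have $m=1$. So $f_j\to1$ in $L^1_{\rm loc}(\mathbb R^2)$, and the origin is flat for large j. This is a contradiction. ∎

The second lemma extracts a Dirichlet integral from b. Put

$$\tilde R=KR,\qquad v=\log\tilde R .$$

From $\tilde R(x)=\int R(x-R(x)u)w(u)\,du$ and $\int|u|w(u)\,du<1$, we see that $\tilde R$ is 2-Lipschitz and that $R/C\le\tilde R\le2R$. We measure the local distance of f from a constant, and from the affine functions $\lambda$, by

$$\xi(x)=\min\Big\{1,\ \frac1t\int_{B(x,3R(x))}|f-a(x)|\Big\},\qquad \rho(x)=\min\Big\{1,\ \inf_\lambda\frac1t\int_{B(x,3R(x))}|f-\lambda|\Big\}.$$

Clearly $\rho\le\xi$.

**LEMMA 2.** *There are a locally integrable vector field F and a locally integrable function Q such that $b=\operatorname{div}F+Q$ in the sense of distributions and, almost everywhere,*

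$$\Big|Q-\frac{2\sigma^2t}\pi|\nabla v|^2\Big|\le\frac{Ct}{R^2}\,\xi(\rho+\xi^2),\tag{11}$$

$$\xi\le C(R|\nabla v|+\rho+\xi^2),\tag{12}$$

$$|F|\le\frac{Ct\xi}R+I,\quad\text{where } I\ge0\text{ and }\int\frac IR\le C\|b\|.\tag{13}$$

*Proof.* Let $W(s)=\int_{B_s}w$ and

$$\Gamma(z,r)=\frac z{2\pi|z|^2}\{W(|z|/r)-1\}.$$

This field is odd in z and vanishes for $|z|\ge r$. Its divergence in z is $w_r$ minus the unit mass at the origin, and $\partial_r\Gamma=-(z/r)w_r(z)$. After the term $-z/(2\pi|z|^2)$ is removed, it is locally Lipschitz in $(z,r)$, and continuously differentiable for $z\ne0$. Define

$$F_0(x)=\int\Gamma(x-y,R(x))f(y)\,dy,\qquad \mu(x)=\int\frac{x-y}{R(x)}\,w_{R(x)}(x-y)f(y)\,dy .$$

Apply the chain rule for fixed y, and integrate against $f(y)\,dy$. The result is the exact identity

$$b=\operatorname{div}F_0+\mu\cdot\nabla R .\tag{14}$$

Both $\tilde R$ and $\mu$ have the form $\Phi(x,R(x))$, where $\Phi(\cdot,r)$ is the convolution of a locally integrable function with the r-dilate of a Lipschitz kernel supported in the closed unit disc. Such a $\Phi$ is continuously differentiable, and the derivatives may be placed on the kernel. In particular $\mu$ is locally Lipschitz. So (14) gives the required decomposition, with

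$$F=F_0+(R-\tilde R)\mu,\qquad Q=\mu\cdot\nabla\tilde R-(R-\tilde R)\operatorname{div}\mu .$$

Normalize at a point where R is differentiable. Functions written without an argument are now evaluated at the origin. We have $\int_{B_1}|f-1|\le2\pi\xi$. The kernel defining $\mu$ has integral zero, and $|\nabla R|\le1$. Therefore

$$|\mu|+|\operatorname{div}\mu|\le C\xi .\tag{15}$$

In particular $|Q|+|\nabla v|^2\le C$. It is thus enough to prove (11) and (12) when $\xi$ is below a small absolute constant.

Let $\lambda(y)=\lambda_0+q\cdot y$ attain the infimum defining $\rho$, and put $\zeta=\rho+\xi^2$. Then $|\lambda_0-1|\le\rho$ and $|q|\le C\xi$. For $|y|\le1$ the disc $B(y,R(y))$ lies in $B_3$ and has mass $\pi$, so $|R(y)^2\lambda(y)-1|\le\rho$. Hence

$$R(y)=1-\tfrac12q\cdot y+O(\zeta)\qquad(|y|\le1).$$

Convolution with $w_r$ leaves affine functions unchanged. Placing derivatives on the kernel, and again using $|\nabla R|\le1$, we get

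$$\tilde R=1+O(\zeta),\qquad\nabla\tilde R=-\tfrac12q+O(\zeta),\qquad\nabla v=-\tfrac12q+O(\zeta).$$

Also $\mu=-\sigma^2q+O(\rho)$. Together with (15), these estimates give

$$Q=\tfrac12\sigma^2|q|^2+O(\xi\zeta)=2\sigma^2|\nabla v|^2+O(\xi\zeta),$$

which is (11). Since $\xi\le C(\rho+|q|)$, we also obtain (12).

For (13), let $\xi$ be arbitrary. Oddness of $\Gamma$ gives

$$|F_0|\le\frac1{2\pi}\int_{B_1}\frac{|f(y)-1|}{|y|}\,dy .$$

The region $|y|\ge\frac12$ contributes at most $C\xi$. For $|y|<\frac12$ we have $\frac12\le R(y)\le\frac32$. Hence $|g(y)-1|\le C\xi$, and $|f(y)-1|\le C\xi+|b(y)|$. In the original coordinates this proves the bound on F, with

$$I(x)=\int_{B(x,R(x)/2)}\frac{|b(y)|}{|x-y|}\,dy .$$

In this integral $|x-y|<R(y)$ and $R(x)\ge\frac23R(y)$. Fubini's theorem gives $\int I/R\le3\pi\|b\|$. ∎

The third lemma shows that, where (9) holds, $\rho$ is on average much smaller than $\xi$, up to a term controlled by $\|b\|$.

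**LEMMA 3.** *For each $\eta\in(0,1)$ there is a $\delta\in(0,1)$, depending only on $\eta$ and w, with the following property. Let G be a Borel set of points satisfying (9). Let H be locally Lipschitz, with $0<H\le1$ and $|\nabla\log H|\le\delta/R$. Then $\xi\le\eta$ on G, and*

$$\int_G\frac{H\rho^2}{R^2}\le C\eta^2\Big(\int\frac{H\xi^2}{R^2}+\frac{\|b\|}t\Big).\tag{16}$$

*Proof.* We shall choose, in this order, a large integer m, a small $\tau$, and a small $\delta$. Put $N=m+4$, and require $\tau\le\min\{\eta,(4N+3)^{-1}\}$.

Normalize at a $\tau$-flat point. Then $\xi(0)\le\tau$. For $|y|\le N$ the disc $B(y,3R(y))$ lies in $B_{1/\tau}$. It follows that $|R(y)^2-1|\le\tau$ and $\xi(y)\le10\tau<1$. The kernels $w-w_{R(y)}$ and $\nabla w$ have integral zero, so for these y

$$|(w*f-f)(y)|\le|b(y)|+C\tau\xi(y),\qquad|(\nabla w*f)(y)|\le C\xi(y).$$

Let $u=w^{*m}*f$, where $w^{*m}$ is the m-fold convolution. A telescoping sum gives

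$$\int_{B_3}|f-u|\le m\int_{B_{m+2}}(|b|+C\tau\xi).$$

The second derivatives of u are convolutions of components of $\nabla w^{*(m-1)}$ and $\nabla w*f$. By the Poincaré inequality,

$$\inf_\lambda\int_{B_3}|u-\lambda|\le C\int_{B_3}|D^2u|\le C\int\big(1_{B_3}*|\nabla w^{*(m-1)}|\big)\,\xi .$$

Now $\|\nabla w^{*(m-1)}\|\to0$ as $m\to\infty$. Indeed, $\nabla w$ has integral zero, and by the local central limit theorem $w^{*(m-2)}$ is within $o(1)$ in $L^1$ of an isotropic normal density whose variance tends to infinity.

Take m large and then $\tau$ small. We obtain a continuous function $h\ge0$, vanishing outside $B_N$ and with $\int h\le\eta$, such that at every $\tau$-flat point x, in the original coordinates,

$$\rho(x)\le\int h\Big(\frac{y-x}{R(x)}\Big)\frac{\xi(y)}{R(x)^2}\,dy+\frac Nt\int_{B(x,NR(x))}|b| .\tag{17}$$

In both integrals $|R(y)/R(x)-1|\le\tau$. Keeping h fixed, decrease $\tau$ so that for such pairs

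$$h\Big(\frac{y-x}{R(x)}\Big)\le h\Big(\frac{y-x}{R(y)}\Big)+\frac\eta{N^2}.$$

Finally, choose $\delta\le\eta^2N^{-4}$ so small that Lemma 1 makes every point of G $\tau$-flat.

For $x\in G$, (17), (9) and the Schwarz inequality give

$$\rho(x)^2\le2\eta\int h\Big(\frac{y-x}{R(x)}\Big)\frac{\xi(y)^2}{R(x)^2}\,dy+\frac{2N^2\delta}t\int_{B(x,NR(x))}|b| .$$

Here $|x-y|\le2NR(y)$ and $H(x)\le e^{2N\delta}H(y)\le2H(y)$. Multiply by $H(x)R(x)^{-2}$ and integrate first over $x\in G$. The two terms contribute at most $C\eta^2\int H\xi^2R^{-2}$ and $CN^4\delta\|b\|/t$, respectively. This proves (16). ∎

*Proof of Proposition 2.* For (i), let $\delta_0$ correspond to $\tau=1/8$ in Lemma 1. If $\|b\|\le\delta_0t$, every point is flat. Then $P(B(x,R(x)/2))\ge t/4-t/8$ for all x. But $R(x)\le R(0)+|x|$, so these discs leave every bounded set as $|x|\to\infty$. This is impossible.

We turn to (ii), where we may assume $\varepsilon<1$. The closed sets

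$$\Lambda_j=\{x:\ r_t(x)\le jt^{1/2}\text{ for all }t<1/j\}$$

increase with j, and their union contains every Lebesgue point with $f(x)>0$. Fix $\Lambda=\Lambda_j$ with $P(\Lambda)\ge1-\varepsilon$, and let A be its complement. Move the origin to a point of density of $\Lambda$. This does not affect the tail condition. For small t we then have $R(x)\le1+|x|$.

Write $\ell=\log(1/t)$, let $\nu$ be the measure with density $|b|/t$, and let $M=\|b\|/t$ be its mass. We need only consider values $t\to0$ for which

$$M\le\gamma\sigma^2\ell/\varepsilon ,$$

since for the others the assertion is immediate. Fix a small $\eta>0$, and take $\delta$ from Lemma 3. In the rest of this proof O and o refer to $t\to0$ and may depend on $f,w,\gamma,\varepsilon,\eta$. The constants C still depend only on w.

*Step 1. A test function.* Let $S(x)$ be the largest $s\le1+|x|$ with $\nu(B(x,s))\le\delta$. The function S is 1-Lipschitz, and (9) holds on $G=\{S\ge R/\delta\}$. Put

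$$U=S+\tilde R,\qquad\beta=\ell^{-2/3},\qquad\kappa=\exp(-\ell^{3/4}),$$

$$H=\min\Big\{1,\ \frac{\kappa U}{\tilde R},\ \frac{\kappa\tilde R}{t^{1/2}},\ \frac{t^{-3}}{1+|x|}\Big\}^{\beta}.$$

The last three entries make H small off G, on $\Lambda$, and near infinity, respectively. Notice that $\kappa^\beta=\exp(-\ell^{1/12})$ decreases faster than any power of $\ell$. Since $R/C\le U\le3(1+|x|)$,

$$|\nabla\log H|\le C\beta(|\nabla v|+U^{-1})\le C\beta/R .\tag{18}$$

Thus Lemma 3 applies for small t.

If $U(x)\le s$, then either $|x|\le s$ or $\nu(B(x,s))\ge\delta$. If $R(x)\le s$, then $P(B(x,s))\ge t$. Fubini's theorem and Markov's inequality give

$$\operatorname{area}\{U\le s\}\le\pi s^2(1+M/\delta),\qquad\operatorname{area}\{R\le s\}\le\pi s^2/t .\tag{19}$$

We also have $H\le\min\{1,\,2Ut^{-1/2},\,3t^{-3}/U\}^\beta$, and the same bound holds with R in place of U. Summing (19) over dyadic values of s, we find

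$$\int\frac{H^{1/2}}{U^2}\le C(1+M/\delta)(\ell+\beta^{-1})=O(\ell^2),\qquad\int\frac H{R^2}<\infty .\tag{20}$$

Off G we have $U\le3R/\delta$, and so $H\le(C\kappa/\delta)^\beta$. Consequently

$$Z:=\int_{G^c}\frac H{R^2}\le9\delta^{-2}(C\kappa/\delta)^{\beta/2}\int\frac{H^{1/2}}{U^2}=o(1).\tag{21}$$

*Step 2. The error dominates a Dirichlet integral.* Set

$$D=\int H|\nabla v|^2,\qquad\Xi=\int\frac{H\xi^2}{R^2}.$$

Both are finite by (20). From (12) and Lemma 3,

$$\Xi\le Z+CD+C\eta^2(\Xi+M).$$

If $\eta$ is small enough, it follows that

$$\Xi\le C(D+M+Z).\tag{22}$$

Lemma 2 gives

$$\int Hb=\int HQ-\int\nabla H\cdot F .$$

To justify this, multiply H by a cutoff equal to one on $B_s$, zero outside $B_{2s}$, and with gradient at most $C/s$. The additional term is at most $C\int_{|x|>s}H|F|/R$, which tends to zero by (13) and (20).

By (11), Lemma 3 and the Schwarz inequality,

$$\frac1t\int HQ\ge\frac{2\sigma^2}\pi D-C\eta(\Xi+M)-CZ .$$

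By (13) and (18),

$$\begin{aligned}\frac1t\int|\nabla H||F|&\le C\beta\int H\Big(|\nabla v|+\frac1U\Big)\frac\xi R+C\beta M\\&\le C\beta(D+\Xi+M)+\eta\,\Xi+\frac{C\beta^2}\eta\int\frac H{U^2}.\end{aligned}$$

The last term is $O(\ell^{2/3})$ by (20). On $\Lambda$ we have $H\le(2j\kappa)^\beta=o(1)$, so $\int Hb\le\int_A|b|+o(1)\|b\|$. Combining these estimates with (21) and (22), we obtain

$$\frac1t\Big\{\int_A|b|+C\eta\|b\|\Big\}\ \ge\ \Big(\frac{2\sigma^2}\pi-C\eta\Big)D-o(\ell).\tag{23}$$

*Step 3. The Dirichlet integral is large.* We claim that

$$D\ge(1-\eta-o(1))\,\frac{\pi\gamma}2\,\ell .\tag{24}$$

We use the Schwarz inequality in the logarithm of the radius, as is customary for the Moser–Trudinger inequality [11]. For a unit vector $\theta$ write $v_\theta(s)=v(e^s\theta)$. Then

$$D\ge\iint H(e^s\theta)\,v_\theta'(s)^2\,ds\,d\theta .\tag{25}$$

Consider the directions $\theta$ with the following three properties.

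(a) $e^{s_1}\theta\in\Lambda$ for some $s_1\in[-s_0,0]$.

(b) $S(x)\ge\kappa|x|$ along the whole ray in direction $\theta$.

(c) $R(e^{s_2}\theta)\ge\kappa t^{-3/2}$ for some $s_2\in[2\ell,2\ell+1]$.

The origin is a point of density of $\Lambda$, so almost every ray meets $\Lambda\cap\{0<|x|\le1\}$. We can therefore fix $s_0$, independently of t, so that (a) holds for a set of directions of measure at least $2\pi(1-\eta)$.

If (b) fails, the cone with axis $\theta$ and half-angle $\arcsin\kappa$ has $\nu$-mass at least $\delta$. By Markov's inequality such directions have measure $O(\kappa M)=o(1)$.

By (19), the set $\{R\le\kappa t^{-3/2}\}$ has area at most $\pi\kappa^2t^{-4}$. Since $e^{2\ell}=t^{-2}$, the directions for which (c) fails have measure $O(\kappa^2)$.

Fix a direction with all three properties, and put $\ell_1=\log(1/\kappa)=\ell^{3/4}$. The estimates below are uniform over these directions. By (b), $H(e^s\theta)=1$ whenever

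$$-\ell/2+\ell_1\le v_\theta(s)\le s-2\ell_1,\qquad s\le2\ell+1 .\tag{26}$$

By (a), $v_\theta(s_1)\le-\ell/2+O(1)$. For small t this is below both of the bounds on $v_\theta$ in (26).

Let $s''$ be the first point of $[s_1,s_2]$ at which $v_\theta(s)=s-2\ell_1$. If there is none, let $s''=s_2$. In both cases $v_\theta(s'')>-\ell/2+\ell_1$. Let $s'$ be the last point of $[s_1,s'']$ at which $v_\theta=-\ell/2+\ell_1$. Then (26) holds on $[s',s'']$, and the inner integral in (25) is at least

$$\int_{s'}^{s''}v_\theta'(s)^2\,ds\ \ge\ \frac{(v_\theta(s'')+\ell/2-\ell_1)^2}{s''+s_0}.\tag{27}$$

In the first case, put $x_0=s''+s_0>0$ and $y_0=\ell/2-3\ell_1-s_0$. The right side of (27) is

$$\frac{(x_0+y_0)^2}{x_0}\ge4y_0=(2-o(1))\ell .$$

In the second case, (c) shows that it is at least

$$\frac{(2\ell-o(\ell))^2}{2\ell+O(1)}=(2-o(1))\ell .$$

Integration over $\theta$ proves (24) with $\gamma=8$.

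Suppose now that the tail condition holds with $\alpha>2$. Then $R(x)\ge|x|/2$ once $|x|$ exceeds a constant multiple of $t^{-1/\alpha}$. So the first case occurs, and $x_0\le\ell/\alpha+O(1)<y_0$. The function $(x+y_0)^2/x$ decreases on $(0,y_0)$. The right side of (27) is therefore at least

$$(1-o(1))\,\alpha\Big(\frac1\alpha+\frac12\Big)^2\ell=(1-o(1))\,\frac{\gamma_\alpha}4\,\ell .$$

This proves (24) with $\gamma=\gamma_\alpha$.

Part (ii) follows from (23) and (24) on taking $\eta$ sufficiently small in terms of $\varepsilon$, $\gamma$ and w. ∎

*Proof of Theorem 2.* The lower bound in (3) is (7). For the upper bound, constants may depend on $\alpha$ as well as w. Write $\langle x\rangle=(1+|x|^2)^{1/2}$, so that $P(\langle X_1\rangle>r)\le r^{-\alpha}$. For $0<t<1$ put

$$L=\max\{r_t(0),\,t^{-1/\alpha}\}.$$

We divide the plane into three zones, using a small constant $c_1\le1$ and a large constant $C_1$.

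*The inner zone* is $\langle x\rangle\le c_1t^{-1/\alpha}$; it may be empty. On $B(x,\langle x\rangle/2)$ the density is comparable to $f(x)$, and this disc has probability of order $\langle x\rangle^{-\alpha}$. Hence $R\le\langle x\rangle/2$, both a and g are comparable to f, and $R^2\langle x\rangle^{-2}\le Ct\langle x\rangle^\alpha$.

The derivatives of f of order $i\le4$ are bounded by $C\langle x\rangle^{-i}f$. Taylor's formula gives

$$\pi R^2f=t\{1+O(R^2\langle x\rangle^{-2})\},\qquad b=\tfrac12\sigma^2R^2\Delta f+O(fR^4\langle x\rangle^{-4}).$$

Since $\Delta f/f=(\alpha+2)^2\langle x\rangle^{-2}+O(\langle x\rangle^{-4})$, we obtain

$$b=\frac{\sigma^2t(\alpha+2)^2}{2\pi\langle x\rangle^2}+O\big(t\langle x\rangle^{-4}+t^2\langle x\rangle^{\alpha-2}\big).$$

The integral of $|b|$ over this zone is at most $\gamma_\alpha\sigma^2t\log(1/t)+Ct$. The integral of f over the rest of the plane is at most $Ct$.

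*The middle zone* consists of the remaining points with $|x|<C_1L$. As f is radially decreasing, $R(x)\ge r_t(0)$. Also, either $R\ge\langle x\rangle/2$ or

$$t\le CR^2f(x)\le CR^2t^{1+2/\alpha}.$$

Thus $R\ge L/C$, and a and g are at most $CtL^{-2}$.

*The outer zone* is $|x|\ge C_1L$. Here $|x|/2\le R\le L+|x|$. Because w is Lipschitz and vanishes on the unit circle, for $y\in B(x,R)$ we have

$$w\Big(\frac{x-y}R\Big)\le C\,\frac{R-|x-y|}R\le C\,\frac{L+|y|}{|x|}.$$

Moreover

$$\int_{B(x,R)}(L+|y|)f(y)\,dy\le2Lt+2\int_{|y|>L}|y|f(y)\,dy\le CLt .$$

Hence $g\le CtL|x|^{-3}$, while $a\le Ct|x|^{-2}$.

The integrals of g and $(ag)^{1/2}$ over the last two zones are therefore at most $Ct$. We have shown that, for all $0<t<1$,

$$\|b_t\|\le\gamma_\alpha\sigma^2t\log(1/t)+Ct,\qquad(a_tg_t)^{1/2}\le Cf+h_t,\qquad\|h_t\|\le Ct,\tag{28}$$

where $h_t$ is the restriction of $(a_tg_t)^{1/2}$ to those two zones. Since $E\log(1/T)=\sum_{i=k}^n1/i$, it follows that

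$$E\{c_T\|b_T\|\}\le(1+o(1))\,\gamma_\alpha\sigma^2\frac kn\log\frac nk .\tag{29}$$

Both $a_t$ and $g_t$ are at most $\sup f$. By (4), $k^{1/2}Y_n(x)$ has bounded second moments. Proposition 1 then gives $k^{1/2}E|Y_n(x)|\to(2V)^{1/2}f(x)$ almost everywhere. By (4) and (28),

$$k^{1/2}E|Y_n(x)|\le Cf(x)+CE\{c_Th_T(x)\},\tag{30}$$

and the last term has integral $O(k/n)$. Dominated convergence, applied to the minimum of the left side and $Cf$, shows that

$$k^{1/2}\int E|Y_n|\to(2V)^{1/2}.$$

Together with (5) and (29), this proves (3).

The minimum in (8) is attained at $s=\{9V/(2\gamma^2\sigma^4)\}^{1/3}(n/\log n)^{2/3}$. Taking $k\sim s$ in (3), and using Theorem 1, gives the remaining assertions. ∎

## 4. Comparison with Kernel Estimates

Let $\tilde f_n(x)=n^{-1}\sum_jw_h(x-X_j)$ be the kernel estimate with the same weight function and a bandwidth $h\le1$. Suppose that f has integrable derivatives up to second order and a finite moment of some order greater than two. The usual bias and variance bounds (see [7]) give

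$$E\int|\tilde f_n-f|\le Ch^2\int|D^2f|+\frac C{n^{1/2}h}\int(w_h*f)^{1/2}.$$

By the Schwarz inequality and the moment condition, the last integral is bounded uniformly in h. With $h=n^{-1/6}$ the risk is $O(n^{-1/3})$.

For every such density, Theorem 1 shows that the ratio of the best nearest neighbor risk to the best kernel risk grows at least like $(\log n)^{1/3}$. The first order equivalence of the two estimates at a fixed point, found in [9, §4], thus fails for the $L^1$ risk throughout this class.

Lighter tails raise the lower bound. If f has moments of all orders, as normal and compactly supported densities do, we may let $\alpha\to\infty$ in Theorem 1. This gives

$$(n/\log n)^{1/3}\min_kJ(n,k)\to\infty .$$

Two parts of (W) deserve comment. First, vanishing on the unit circle is natural when the loss is $L^1$. Suppose that $w\ge0$ is bounded below by a constant $c>0$ on the open unit disc, as the uniform and normal weights are. Then $f_n\ge c(k-1)/(nR_n^2)$. Since $R_n(x)\sim|x|$ at infinity, $J(n,k)=\infty$ for every $k\ge2$.

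Second, nonnegativity cannot be omitted. Let w satisfy the other parts of (W), but change sign in such a way that $\sigma^2=0$, and let f be one of the densities (2). The size estimates in the proof of Theorem 2, and the variance bound in (4), hold with g formed from $|w|$. The leading term of b in the inner zone now vanishes. So $\|b_t\|\le Ct$, and (30) remains valid. It follows that $J(n,k)=O(k^{-1/2}+k/n)$, which is $O(n^{-1/3})$ for $k\sim n^{2/3}$.
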